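# A Short Proof of Similarity-Space Coupling Between Supervised and Self-Supervised Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Luthra, Mishra and Galanti bounded the distance between the similarity matrices of contrastive learning (CL) and negatives-only supervised contrastive learning (NSCL) when the two are trained with shared randomness. Their proof combines a softmax reweighting estimate, a Hessian bound and a discrete Grönwall inequality. We prove the same theorem, with the same constants, without these three tools. The positive-pair terms of the two gradients cancel, and each remaining softmax vector is already small in Euclidean norm. Adding up the steps finishes the proof.

The argument needs bounded similarities only at initialization and gives a smaller prefactor. If the similarities remain in $[-1,1]$, as the original analysis supposes, it also removes the factor that is exponential in the total step size.

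## 1 Introduction

CL contrasts each anchor with all other views in its batch. NSCL uses labels to delete same-class views from this comparison. The two losses are close when there are many classes [2], and the main theorem of Luthra, Mishra and Galanti [1, Thm. 1] extends the comparison to training. It bounds the distance between two runs of gradient descent on the similarity matrix, one for each loss.

Their proof is a stability argument. It compares the two gradients at a common point, bounds how much a gradient changes between two points, and solves the resulting recurrence. This suggests a question:

> ***Does the coupling theorem require a stability argument at all?***

It does not. A probability vector spread over about $B$ coordinates has Euclidean norm of order $B^{-1/2}$. The theorem already allows a per-anchor error of this order, through its term for fluctuations in batch composition. The two softmax vectors can therefore be bounded separately.

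**Our contributions.**

- **A simpler proof.** We derive the coupling theorem (Thm. 1) from Hoeffding's inequality, the AM–GM inequality and the triangle inequality. There is no recurrence for the distance between the runs.
- **A weaker hypothesis.** The proof in [1] uses similarities in $[-1,1]$ at every step, a property that the updates need not preserve. We use it only at step $0$.
- **A sharper bound.** For a fixed number of classes, the prefactor improves from order $B^{-1/2}$ to the optimal order $B^{-1}$. For bounded trajectories, the bound is linear in the total step size (Cor. 1).

## 2 Related Work

Several works compare contrastive and supervised objectives through their loss values. Bao, Nagano and Nozawa [3] bound the gap to a supervised classification loss, and Luthra, Yang and Galanti [2] bound the gap to NSCL. The trajectory bound that we reprove is due to [1], whose proof is the only earlier one we know. That proof follows the pattern of stability analyses for SGD [4]. It passes through a Hessian bound (Lem. 2), a bound on the ratio of same-class to other-class softmax mass (Cor. 3), a reweighting estimate (Lem. 6) and a decomposition of the gradient gap (Lem. 8), and ends with Grönwall's inequality. We need none of these steps. We keep two ideas from [1]: counting negatives by Hoeffding's inequality with a union bound, and summing squared errors over anchor rows.

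A separate line of work studies how concentrated a softmax can be. It is well known that $n$ bounded logits give weights of order $1/n$. Veličković et al. [5, Lem. 2.1] call this *dispersion*, and the underlying estimate also appears in [1, Lem. 4]. Catellier, Vaiter and Garreau [6, Thm. H.9] bound the weights under a Euclidean constraint on the logits. What we add is that dispersion suffices for the coupling theorem, and that it persists along the updates at a rate that gives exactly the theorem's exponential factor.

## 3 Problem Setup

We use the model of [1]. The dataset has $C$ classes of equal size. At each step $t=0,\dots,T-1$, we draw $B$ examples independently and uniformly, and pair each with an augmented view. The drawn examples are the *anchors*.

Similarities are stored in a matrix $\Sigma$ indexed by a finite reference set, and its entries are treated as free variables. As in Lems. 1–2 of [1], the $2B$ views within one batch occupy distinct indices. Indices may recur across steps in any way. App. A.3 shows that the theorem is false if this convention is simply dropped.

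For an anchor $i$, let $i'$ be its augmented view, and let $m_i$ be the number of anchors in the batch whose label differs from that of $i$. The CL denominator $D_i^{\mathrm{CL}}$ consists of the $2B-1$ views other than $i$. The NSCL denominator $D_i^{\mathrm{NSCL}}$ consists of the $2m_i$ views with a different label. For $\circ\in\{\mathrm{CL},\mathrm{NSCL}\}$ and temperature $\tau>0$, the batch loss is

$$
\bar\ell^{\circ}_t(\Sigma)=\frac1B\sum_{\text{anchors } i}\Bigl(-\frac{\Sigma(i,i')}{\tau}+\log\sum_{k\in D_i^{\circ}}\mathrm e^{\Sigma(i,k)/\tau}\Bigr).
$$

If $m_i=0$, the NSCL term of $i$ is undefined, and we omit it from the sum.

**Additional notation.** For $\delta\in(0,1)$ and step sizes $\eta_t\ge0$, put

$$
\Lambda=\sum_{t=0}^{T-1}\eta_t,\qquad L=\log\frac{TB}{\delta},\qquad \epsilon=\sqrt{\frac{L}{2B}},\qquad \theta=1-\frac1C-\epsilon .
$$

As in [1], we assume $\theta>0$. The constant of [1] and our replacement for it are

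$$
\Delta_{C,\delta}(B;\tau)=\frac{2\,\mathrm e^{2/\tau}\,(1/C+\epsilon)}{\theta},
\qquad
\Gamma=\mathrm e^{1/\tau}\sqrt{\frac{2}{B\theta}} .
$$

## 4 Theory

### 4.1 Coupling in Similarity Space

**Similarity dynamics.** The two runs start from one matrix $\Sigma_0$ with entries in $[-1,1]$, see the same batches and augmentations, and follow

$$
\Sigma^{\circ}_{t+1}=\Sigma^{\circ}_t-\eta_tG^{\circ}_t,\qquad G_t^\circ=\nabla_\Sigma\,\bar\ell^\circ_t(\Sigma^\circ_t). \tag{1}
$$

**Theorem 1** (Similarity-space coupling). *Let $B,T\ge1$ be integers, $\delta\in(0,1)$ and $\tau>0$. With probability at least $1-\delta$, the runs (1) satisfy*

$$
\bigl\|\Sigma^{\mathrm{CL}}_T-\Sigma^{\mathrm{NSCL}}_T\bigr\|_F\;\le\;\exp\Bigl(\frac{\Lambda}{2\tau^2B}\Bigr)\,\frac{\Lambda}{\tau\sqrt B}\;\Delta_{C,\delta}(B;\tau) \tag{2}
$$

*simultaneously for all choices of step sizes. On the same event, for $B\ge2$, the constant $\Delta_{C,\delta}(B;\tau)$ may be replaced by the smaller constant $\Gamma$.*

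Inequality (2) is Thm. 1 of [1]. That paper also takes both trajectories to have entries in $[-1,1]$ throughout training. Under this premise our proof gives more.

**Corollary 1** (Bounded trajectories). *On the event of Thm. 1, if all entries of $\Sigma_t^{\mathrm{CL}}$ and $\Sigma_t^{\mathrm{NSCL}}$ lie in $[-1,1]$ for every $t<T$, then*

$$
\bigl\|\Sigma^{\mathrm{CL}}_T-\Sigma^{\mathrm{NSCL}}_T\bigr\|_F\;\le\;\sqrt{\frac2\theta}\;\frac{\mathrm e^{1/\tau}\Lambda}{\tau B}.
$$

The CKA and RSA guarantees of [1] use the coupling theorem only as an upper bound on this Frobenius distance, so either improvement can be substituted there.

**Proof idea.** In each anchor's row, the two gradients differ by $(p-q)/(\tau B)$, where $p$ and $q$ are the softmax vectors of the two runs. With high probability, each is spread over at least $B\theta$ views. If the similarities lie in $[-1,1]$, every weight is then at most $\mathrm e^{2/\tau}/(B\theta)$, and so

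$$
\|p-q\|_2^2\;\le\;\|p\|_2^2+\|q\|_2^2\;\le\;\max_kp_k+\max_kq_k\;\le\;\Gamma^2 .
$$

Summing over rows and steps gives Cor. 1. If the similarities leave $[-1,1]$, each row has still gained and lost a total mass of at most $\Lambda/(\tau B)$. By AM–GM, this multiplies the bound on the weights by at most $\exp(\Lambda/(\tau^2B))$. The square root of this quantity is the exponential factor in (2). The full proof is in Apps. A.1–A.2.

## 5 Conclusions, Limitations and Future Work

**Conclusions.** The coupling theorem follows from two facts: the losses share their positive-pair term, and both denominators are large. Labels enter the proof only through the size of the NSCL denominator. In particular, the same bound holds if NSCL is replaced by any rule that keeps a nonempty set of at least $B\theta$ views in each denominator.

**Limitations.** Like the original theorem, ours concerns the surrogate dynamics (1) rather than descent on network weights. Because the bound is insensitive to which views are deleted, it cannot by itself explain an advantage of deleting same-class views.

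**Future directions.** The order $1/B$ is attained for fixed $C$ (App. A.3), but the distance in that example also decays like $C^{-1/2}$, whereas $\Gamma$ does not. We have not determined the sharp joint dependence on $B$, $C$ and $\tau$.

## A Technical Tools and Proofs

### A.1 Notation and a softmax fact

For a vector $s$ and a nonempty index set $D$, let $\sigma_D(s)$ be the probability vector that is proportional to $\mathrm e^{s_k/\tau}$ on $D$ and zero elsewhere. Let $\mathbf e_k$ be the $k$-th coordinate vector. For an anchor $i$ at step $t$, set

$$
p_i=\sigma_{D_i^{\mathrm{CL}}}\bigl(\Sigma^{\mathrm{CL}}_t(i,\cdot)\bigr),\qquad q_i=\sigma_{D_i^{\mathrm{NSCL}}}\bigl(\Sigma^{\mathrm{NSCL}}_t(i,\cdot)\bigr).
$$

When $m_i=0$, set $q_i=\mathbf e_{i'}$, which accounts for the omitted term. Differentiating the losses gives

$$
G^{\mathrm{CL}}_t(i,\cdot)=\frac{p_i-\mathbf e_{i'}}{\tau B},\qquad G^{\mathrm{NSCL}}_t(i,\cdot)=\frac{q_i-\mathbf e_{i'}}{\tau B}, \tag{3}
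$$

and all non-anchor rows are zero.

**Lemma 1** (Dispersion along a run). *Let $R=\exp\bigl(\frac2\tau+\frac{\Lambda}{\tau^2B}\bigr)$. If $s$ is a row of either run at any time $t\le T$, then $\|\sigma_D(s)\|_2^2\le R/|D|$ for every nonempty $D$.*

*Proof.* Put $a=\Lambda/(\tau B)$ and $n=|D|$. By (3), step $r$ changes a row by $\eta_r/(\tau B)$ times a difference of two probability vectors, or not at all. Hence $s=s^0+u-v$, where $s^0$ has entries in $[-1,1]$, and $u,v$ are nonnegative vectors, each with sum at most $a$.

Fix $k\in D$. Since $s_k-s_j\le 2+a+v_j$ for $j\ne k$,

$$
\sum_{j\in D}(s_k-s_j)\;\le\;(n-1)(2+a)+a\;\le\; n(2+a).
$$

By AM–GM,

$$
\frac1{\sigma_D(s)_k}=\sum_{j\in D}\mathrm e^{-(s_k-s_j)/\tau}\;\ge\; n\,\mathrm e^{-(2+a)/\tau}=\frac nR .
$$

The weights sum to $1$, so $\|\sigma_D(s)\|_2^2\le\max_k\sigma_D(s)_k\le R/n$. ∎

### A.2 Similarity-space coupling

We use Hoeffding's inequality [7]: if $X$ is a sum of $B$ independent random variables with values in $[0,1]$, then $\mathbb P[X\le\mathbb EX-B\epsilon]\le \mathrm e^{-2B\epsilon^2}$.

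*Proof of Theorem 1.* If $B=1$, then $p_i=q_i=\mathbf e_{i'}$ and neither run moves. Assume $B\ge2$.

*Counting negatives.* Fix a step and a position in the batch, and condition on the label of the anchor $i$ in that position. Then $m_i+1$ is the sum of the constant $1$ and $B-1$ independent Bernoulli variables of mean $1-1/C$. Its mean is at least $B(1-1/C)$, so

$$
\mathbb P[m_i+1<B\theta]\le \mathrm e^{-2B\epsilon^2}=\frac{\delta}{TB}.
$$

By a union bound, with probability at least $1-\delta$ we have $m_i+1\ge B\theta$ for all anchors at all steps. This event does not depend on the step sizes, and we work on it from now on.

*Summing the steps.* Lemma 1 gives $\|p_i\|_2^2\le R/(2B-1)$. We also have $\|q_i\|_2^2\le R/(m_i+1)$. For $m_i\ge1$ this follows from Lemma 1 and $2m_i\ge m_i+1$, and for $m_i=0$ it says $1\le R$. Both vectors are nonnegative, so

$$
\|p_i-q_i\|_2^2\le\|p_i\|_2^2+\|q_i\|_2^2\le\frac{2R}{B\theta}.
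$$

By (3), the matrix $G_t^{\mathrm{CL}}-G_t^{\mathrm{NSCL}}$ has $B$ rows of the form $(p_i-q_i)/(\tau B)$ and is zero elsewhere. Since the runs start at the same point,

$$
\bigl\|\Sigma^{\mathrm{CL}}_T-\Sigma^{\mathrm{NSCL}}_T\bigr\|_F
\le\sum_{t=0}^{T-1}\eta_t\bigl\|G_t^{\mathrm{CL}}-G_t^{\mathrm{NSCL}}\bigr\|_F
\le\frac{\Lambda}{\tau B}\sqrt{\frac{2R}{\theta}}
=\exp\Bigl(\frac{\Lambda}{2\tau^2B}\Bigr)\frac{\Lambda}{\tau\sqrt B}\,\Gamma. \tag{4}
$$

*Comparing constants.* Dropping $1/C$ from the numerator gives

$$
\Delta_{C,\delta}(B;\tau)\ge\frac{2\,\mathrm e^{2/\tau}\epsilon}{\theta}=\mathrm e^{1/\tau}\sqrt{\frac L\theta}\;\Gamma ,
$$

so it suffices to check that $L\ge\theta$. If $B\ge3$, then $L>\log3>1>\theta$. If $B=2$, then $L>\log 2>0.64$, so $\epsilon=\sqrt L/2>0.4$ and $\theta<0.6<L$. ∎

*Proof of Corollary 1.* If $s$ has entries in $[-1,1]$, every weight of $\sigma_D(s)$ is at most $\mathrm e^{1/\tau}/(|D|\,\mathrm e^{-1/\tau})$. The conclusion of Lemma 1 therefore holds for $t<T$ with $\mathrm e^{2/\tau}$ in place of $R$. So do the two inequalities in (4). ∎

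### A.3 Remarks on the statement

These remarks are not used in the proofs above.

**The order $1/B$ is attained.** Take $T=1$ and $\eta_0>0$, and let $\Sigma_0$ be the all-ones matrix. For $m_i\ge1$, the vectors $p_i$ and $q_i$ are uniform on nested sets, so

$$
\|p_i-q_i\|_2^2=\frac1{2m_i}-\frac1{2B-1}.
$$

Fix $C$ and let $B\to\infty$. The law of large numbers for the $C$ class counts gives $m_i/B\to1-1/C$ in probability, uniformly in $i$. Hence

$$
B\,\bigl\|\Sigma_1^{\mathrm{CL}}-\Sigma_1^{\mathrm{NSCL}}\bigr\|_F\;\longrightarrow\;\frac{\eta_0}{\tau\sqrt{2(C-1)}}\quad\text{in probability}.
$$

In this example $\Sigma^{\mathrm{CL}}_1(i,i')>1$ for $B\ge2$, which also shows that the updates can leave $[-1,1]$.

**Distinct indices within a batch.** Suppose instead that all copies of an example share one index. Take two examples with different labels, identity augmentations, $T=1$, $\eta_0>0$ and the $2\times2$ all-ones matrix $\Sigma_0$. If the examples are drawn $b_1,b_2\ge1$ times, the $(1,2)$ entries of the two runs differ after one step by

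$$
\frac{\eta_0b_1}{\tau B}\Bigl(1-\frac{2b_2}{2B-1}\Bigr).
$$

As $B\to\infty$, this tends to $\eta_0/(4\tau)$ in probability, while the right side of (2) tends to $0$. The convention, which [1] uses for its block orthogonality and its block-diagonal Hessian, therefore cannot be dropped from the theorem.

**Empty denominators.** If $B\theta>1$, the event in the proof forces $m_i\ge1$ for every anchor. Our rule for undefined NSCL terms thus matters only when $B\theta\le1$.

**Unbalanced classes.** Class balance was used only to bound the Bernoulli means from below. For unbalanced data, the proof is unchanged once $1/C$ is replaced by the largest class proportion. We claim no novelty for this form of the statement, which may appear in later versions of [1].
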